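\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\now}{\mathtt{now}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\live}{\mathtt{live}}
\newcommand{\saved}{\mathtt{saved}}
\SetKwFor{Rep}{repeat}{}{end}

\begin{document}

\title{Submodular Maximization over Sliding Windows\\ by Reading Every Item Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Nguyen and Zhang showed that a streaming $c$-approximation algorithm for constrained submodular maximization, whose value never decreases, yields a $c/(2+\eps)$-approximation over sliding windows with a logarithmic overhead in space and time. We give a simpler proof. For each guess of the optimum we run the streaming algorithm, saving and restarting it whenever its value reaches a threshold, and we offer it every item twice. The whole analysis is the observation that, for the right guess, the window contains two restarts. The assumption that the value never decreases is not needed.
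\end{abstract}

\section{Introduction}
\label{sec:intro}

A streaming algorithm reads its input once and stores only a small part of it. When old data loses its relevance, the natural model is that of \emph{sliding windows}~\cite{DGIM02}, where a solution must be made of the last $W$ items. Choosing a few representative items is often modeled as maximizing a submodular function under a constraint, and good algorithms for this task are known when nothing expires~\cite{BMKK14,CK15}.

Chen, Nguyen and Zhang~\cite{CNZ16} proved that such algorithms carry over to sliding windows as black boxes, losing a factor of $2+\eps$ in the approximation. Their proof adapts the smooth histograms of Braverman and Ostrovsky~\cite{BO07}: an instance of the black box is started at every step, and the list of instances is pruned by comparing their values. Histograms also underlie the concurrent $(1/3-\eps)$-approximation of Epasto et al.~\cite{ELVZ17} for monotone functions under a cardinality constraint, and the treatment of subadditive functions by Krauthgamer and Reitblat~\cite{KR19}. Borassi et al.~\cite{BELVZ19,BELVZ20} developed an alternative to histograms. For each threshold in a geometric sequence, they cut the stream into maximal blocks whose value does not exceed the threshold, and keep sketches of the last two blocks. Theirs is the work closest to this paper, and the idea of restarting at a threshold is taken from it.

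In this work we prove the main theorem of~\cite{CNZ16}, with the same approximation, space and update time, by counting restarts. We make two changes to the threshold scheme. First, we save an instance just after it reaches the threshold, so that it already holds the answer. Second, we offer every item twice, so that the item causing a restart needs no separate treatment. There is then no list to prune and there are no sketches to combine. Section~\ref{sec:compare} compares the proofs in more detail.

\section{Preliminaries}
\label{sec:pre}

The input is a stream of items $e_1,e_2,\ldots$, where items arriving at different time steps count as distinct. A set function $f$ on the items is \emph{submodular} if $f(A\cup\{v\})-f(A)\ge f(B\cup\{v\})-f(B)$ whenever $A\subseteq B$ and $v\notin B$. It need not be monotone. We make the usual assumption $f(\emptyset)\ge 0$, which is also used in the last step of the proof of \cite[Lemma~1]{CNZ16}. If $X$ and $Y$ are disjoint, adding the items of $Y$ one at a time shows $f(X\cup Y)-f(X)\le f(Y)-f(\emptyset)$, and so
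\begin{equation}
\label{eq:subadd}
f(X\cup Y)\le f(X)+f(Y).
\end{equation}

The \emph{constraint} is a family $\calI$ of \emph{feasible} sets. As in~\cite{CNZ16} it is \emph{hereditary}, that is, closed under taking subsets. At time $\now$ the \emph{window} is $V=\{e_\ell,\ldots,e_\now\}$, where $\ell=\max\{1,\now-W+1\}$, and $\OPT$ is a feasible subset of $V$ of maximum value. Also as in~\cite{CNZ16}, we are given $M$ such that $1\le f(\OPT)\le M$. In asymptotic bounds we take $M\ge2$ and $0<\eps\le1$.

A streaming algorithm $\ALG$ that has read a stream $S$ provides a feasible subset of $S$, whose value we denote by $\ALG(S)$. We follow the accounting of~\cite{CNZ16}: the update time of $\ALG$ covers starting an instance and reading off its value, and a time step or a value takes $O(1)$ space.

\section{Algorithms}
\label{sec:algo}

\subsection{A Reduction by Restarts}
\label{sec:reduction}

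The reduction uses a single property of the black box.

\begin{definition}
Let $0<c\le1$. A streaming algorithm $\ALG$ is a \emph{$c$-approximation} if $\ALG(S)\ge c\cdot f(X)$ for every stream $S$ and every feasible $X\subseteq S$.
\end{definition}

The \emph{$c$-compliant} algorithms of~\cite{CNZ16} are the $c$-approximations whose value never decreases as the stream grows. Like the earlier proofs, ours splits the optimum into two parts.

\begin{lemma}
\label{lem:cover}
If $\ALG$ is a $c$-approximation and every item of $V$ occurs in at least one of the streams $S_1,S_2$, then $\ALG(S_1)+\ALG(S_2)\ge c\cdot f(\OPT)$.
\end{lemma}

\begin{proof}
The sets $X_1=\OPT\cap S_1$ and $X_2=\OPT\setminus S_1\subseteq S_2$ are feasible, so $\ALG(S_j)\ge c\cdot f(X_j)$ for $j=1,2$. Add these inequalities and apply~(\ref{eq:subadd}).
\end{proof}

The next statement is \cite[Theorem~1]{CNZ16}, with ``$c$-compliant'' relaxed to ``$c$-approximation''.

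\begin{theorem}
\label{thm:main}
Suppose that a submodular maximization problem with a hereditary constraint has a streaming $c$-approximation with space $s$ and update time $t$. Then over sliding windows it has a $c/(2+\eps)$-approximation with space $O(s/\eps\cdot\log M)$ and update time $O(t/\eps\cdot\log M)$ per item.
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
$\calT\gets\{\frac c2(1+\frac\eps2)^j : j=0,1,\ldots,\lfloor\log_{1+\eps/2}M\rfloor\}$\;
for each $T\in\calT$, let $\live_T$ be a new instance of $\ALG$ and leave $\saved_T$ undefined\;
\ForEach{arriving item $e_i$ and each $T\in\calT$}{
  \Rep{twice}{
    offer $e_i$ to $\live_T$\;
    \If{the value of $\live_T$ is at least $T$}{
      $\saved_T\gets\live_T$; \ $\live_T\gets$ a new instance of $\ALG$\label{ln:restart}\;
    }
  }
}
on a query, \Return the best solution among those $\saved_T$ whose first item is in the window\;
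\caption{\texttt{ReadTwice}$(\ALG,c,\eps,W,M)$}
\label{alg:twice}
\end{algorithm}

The reduction is Algorithm~\ref{alg:twice}. An instance that is \emph{offered} an item reads it, unless it has read that item already. Every instance thus sees an ordinary contiguous piece of the input, without repetitions. We call an execution of Line~\ref{ln:restart} a \emph{restart}. Saved instances are never updated.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $O(1/\eps\cdot\log M)$ thresholds. Each keeps two instances, with the time steps of their first items, and makes at most two updates per item. Saving an instance only moves a pointer. This gives the space and time bounds.

For correctness, fix a query time. Any solution returned is a feasible subset of the window. The threshold $T\in\calT$ with $j=\lfloor\log_{1+\eps/2}f(\OPT)\rfloor$ satisfies
\begin{equation}
\label{eq:T}
\frac{c}{2+\eps}\cdot f(\OPT)<T\le\frac c2\cdot f(\OPT).
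\end{equation}
We claim that, for this $T$, at least two of the offers
\[
e_\ell,\ e_\ell,\ e_{\ell+1},\ e_{\ell+1},\ \ldots,\ e_\now,\ e_\now
\]
cause a restart. Suppose not, and cross out the offer that causes one, if there is such an offer. What remains is one or two nonempty stretches of consecutive offers without a restart. They still contain every item of $V$, because every item was offered twice. Each stretch is offered to a single instance, whose value at the end of the stretch is less than $T$. Let $S_1,S_2$ be the streams these instances have read by then, with $S_2=S_1$ if there is only one stretch. Lemma~\ref{lem:cover} gives $c\cdot f(\OPT)<2T$, contradicting~(\ref{eq:T}).

So the last two restarts both took place in the window. The instance $\saved_T$ was created at the first of them and saved at the second. It has therefore read only items of $V$, and its value is at least $T>\frac{c}{2+\eps}\cdot f(\OPT)$.
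\end{proof}

\paragraph{Remark.}
An instance in Algorithm~\ref{alg:twice} may read more than $W$ items. If this is undesirable, say because $s$ grows with the length of the stream, we can also restart $\live_T$, without saving it, at the beginning of step $i$ whenever its first item is $e_{i-W}$. For $\ell\le i\le\now$ this removes an instance that began before the window, so it can only be the first restart in the window. Hence the last of two or more restarts still saves an instance. If the new kind of restart is the only restart in the window, we cut the list of offers there and cross out nothing. The rest of the proof is the same.

\subsection{Comparison with Earlier Reductions}
\label{sec:compare}

\paragraph{Histograms.}
The histogram proofs~\cite{CNZ16,ELVZ17,KR19} have three components. An invariant of the pruning procedure bounds the length of the list. An argument about the history of the list finds a past moment at which two instances, started on either side of the window's left end, had nearly equal values. A smoothness argument about three consecutive substreams then carries this relation forward to the present. In the proof above the number of instances is fixed in advance, instances are never compared during updates, and all that remains of the three components is Lemma~\ref{lem:cover}. In return, our algorithm uses $c$ and $M$ to set its thresholds, whereas the pruning rule of~\cite{CNZ16} does not refer to them.

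Carrying a relation forward in time is the step for which~\cite{CNZ16} needs values that never decrease. Without that assumption, \cite[Theorem~2]{CNZ16} gives the ratio $c^2/(c+1+\eps)$ by a second lemma. This ratio is at most $c/(2+\eps)$, so Theorem~\ref{thm:main} covers both theorems at once. The better ratio is not itself new: it is noted in~\cite{CNZ16} that the assumption can be enforced, with extra update time, by remembering the best solution so far.

\paragraph{Two blocks.}
In the scheme of Borassi et al.,\footnote{Our description follows \cite[Section~3.2]{BELVZ20}, which applies the scheme to clustering. The earlier paper~\cite{BELVZ19} treats maximization, including submodular and subadditive objectives. We could not consult its full text, so the detailed comparison is with~\cite{BELVZ20}, and we claim no priority for any of the bounds stated here.} each item is first tried on a copy of the current sketch, and it opens a new block if it would take the value above the threshold. Neither stored block has passed the threshold, so the answer is assembled at query time. This involves cases for how the window meets the blocks, and a lemma on composing a suffix of one sketch with the next. Algorithm~\ref{alg:twice} has no trial copies, suffixes or composition, and its answer is the unchanged output of one instance.

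The second offer is what makes this possible. Take an additive $f$, no constraint, an exact $\ALG$, $W=2$, and items of weights $M,0,M,0$. With one offer per item, every saved instance at time $4$ has read $(e_2,e_3)$, so none lies in the window. With two offers, $e_3$ causes two restarts, and the saved instances have read $e_3$ alone.

\section{Applications}
\label{sec:app}

We conclude by recovering the two corollaries of~\cite{CNZ16}. Here $f$ is nonnegative, submodular and monotone, that is, $f(A)\le f(B)$ whenever $A\subseteq B$.

For the constraint $|X|\le k$, Badanidiyuru et al.~\cite{BMKK14} give a streaming $(1/2-\eps)$-approximation with space $O(k\log k/\eps)$ and update time $O(\log k/\eps)$. Since $(1/2-\eps)/(2+\eps)\ge1/4-\eps$, Theorem~\ref{thm:main} yields the first corollary.

\begin{corollary}
Under a cardinality constraint $k$, a $(1/4-\eps)$-approximation can be maintained over sliding windows with space $O(k\log k/\eps^2\cdot\log M)$ and update time $O(\log k/\eps^2\cdot\log M)$.
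\end{corollary}

For the intersection of $p$ matroids of rank at most $k$, Chakrabarti and Kale~\cite{CK15} give a streaming $1/(4p)$-approximation with space $O(k)$. Theorem~\ref{thm:main}, applied with $\eps/4$, yields the second corollary, which is stated in~\cite{CNZ16} with the smaller ratio $1/(4p+16(1+\eps)p^2)$.

\begin{corollary}
Under $p$ matroid constraints of rank at most $k$, a $1/((8+\eps)p)$-approximation can be maintained over sliding windows with space $O(k/\eps\cdot\log M)$.
\end{corollary}

\end{document}
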